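# MONOTONIC PROGRESS OF CLIPPED POLICY-SPACE REGRESSION VIA UNNORMALIZED UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum Cross-entropy Policy Optimization (MCPO) fits a policy to a rescaled optimal policy using clipped weights. Its main guarantee is that a suitable tabular step always reduces the KL divergence from the optimum when clipping is non-degenerate, whereas a PPO-style step can fail at every step size. The original proof uses second-order expansions and covariance inequalities. We replace these with one observation: **before normalization, the update moves each probability toward its optimal value without passing it**. The resulting proof takes a few lines and covers every step size up to $1/(1+\tau_u)$, where $\tau_u$ is the upper clipping threshold. Unlike the original range, this one does not depend on the current policy. For PPO, a two-action instance gives strictly negative progress at every step size.

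## 1 INTRODUCTION

Post-training of language models commonly maximizes a reward under a KL penalty. The optimal policy is then known up to its partition function (Rafailov et al., 2023). MCPO (Anonymous, 2027) substitutes a computable constant for that function and regresses toward the resulting target. Theorem 2 of that paper separates MCPO from PPO (Schulman et al., 2017) in the tabular softmax model: under non-degenerate clipping, MCPO can always make progress, while PPO sometimes cannot.

The original proof is analytic. For MCPO, it expands the logarithm of the normalizer to second order and writes the linear term as a covariance. It bounds this covariance by a variance through a correlation inequality, and then bounds the remainder under an intermediate tilted policy. For PPO, it expands again and imposes an implicit equation on the policy, without exhibiting a solution. Can both claims instead be read off from the direction in which each probability moves?

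They can, once the update is scaled correctly. Subtracting a constant from all weights leaves the updated policy unchanged. We subtract **the weight that an action would receive if its probability were already optimal**, after which each action can be treated on its own.

This note provides:

- A proof of the MCPO guarantee with no expansion, covariance or moment estimate, valid for a step size that depends only on $\tau_u$.
- An explicit instance on which PPO strictly loses ground, verified by checking signs.
- As a supplement, the largest step size that works on every instance, namely $2/(1+\tau_u)$.

## 2 Related Work

Cross-entropy regression toward an unnormalized target appears in the distributional policy gradient of Parshakova et al. (2019). Korbak et al. (2022) reduce its variance by using the partition function as a baseline, which is the unclipped counterpart of the constant we subtract. The clipped objective and the two theorems reproved here are due to Anonymous (2027), who also identify the unclipped KL penalty as the cause of PPO's failure. We know of no other proof of their Theorem 2.

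KL descent under multiplicative updates has a long history. Removing a normalizer $S$ through $\log S\le S-1$ is a standard device from iterative scaling (Della Pietra et al., 1997), and our Lemma 1 is an instance of it. The first-order change in KL is familiar from replicator dynamics (Harper, 2009; Baez & Pollard, 2016). The closest finite-step result is Theorem 1 of Daudel et al. (2021). It treats continuously differentiable update rules under a slope condition analogous to ours, using a convexity bound followed by a covariance inequality. In contrast, we apply the slope bound to one action at a time, which removes the covariance step and allows the corners created by clipping. Our proofs invoke none of these results.

## 3 Preliminary

**Optimal Policy.** Fix a state and omit it from the notation. Policies are strictly positive distributions on a finite action set. Given rewards $r$, a reference policy $\pi_{\rm ref}$ and $\beta>0$, the optimal policy and the MCPO target are

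$$\pi^*(a)=\frac{\pi_{\rm ref}(a)e^{r(a)/\beta}}{Z},\qquad \hat\pi^*(a)=\frac{\pi_{\rm ref}(a)e^{r(a)/\beta}}{\widehat Z}=\rho\,\pi^*(a).$$

Here $Z$ normalizes $\pi^*$, and $\widehat Z=e^{\bar r/\beta}$ for the batch mean reward $\bar r$. As in the original analysis, $\rho=Z/\widehat Z$ is held fixed during a step. We allow any $\rho>0$.

**Tabular Updates.** We use the update model of Anonymous (2027, Equation 17). An ascent direction $\mathbb E_\pi[g\nabla\log\pi]$ with weights $g$ and step size $\eta>0$ produces

$$\pi'(a)\propto\pi(a)e^{\eta g(a)}.\tag{1}$$

The progress of this step is

$$\Delta(\pi')=\mathbb D_{\rm KL}(\pi^*\|\pi)-\mathbb D_{\rm KL}(\pi^*\|\pi')=\sum_a\pi^*(a)\log\frac{\pi'(a)}{\pi(a)}.\tag{2}$$

**MCPO and PPO.** The policies $\pi_{\rm MCPO}$ and $\pi_{\rm PPO}$ are given by Equation 1 with

$$g_{\rm MCPO}(a)=\operatorname{clip}\Big(\frac{\hat\pi^*(a)}{\pi(a)}-1,\tau_l,\tau_u\Big),\qquad g_{\rm PPO}(a)=\mathbb I_c(a)A(a)-\beta\log\frac{\pi(a)}{\pi_{\rm ref}(a)}.\tag{3}$$

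For MCPO, $\tau_l<\tau_u$. We may assume $\tau_u>-1$, since otherwise every weight equals $\tau_u$.

For PPO, $A=r-\mathbb E_\pi[r]$ is the advantage, $\pi_{\rm old}$ is the rollout policy, and the thresholds satisfy $0<\tau_1<1<\tau_2$. The indicator $\mathbb I_c(a)$ is $0$ if $A(a)>0$ and $\pi(a)/\pi_{\rm old}(a)>\tau_2$, or if $A(a)<0$ and $\pi(a)/\pi_{\rm old}(a)<\tau_1$. Otherwise it is $1$. The original paper also writes this weight with $r$ in place of $A$ (its Equation 41), and our proof covers both forms.

## 4 Motivation: Progress One Action at a Time

Normalization couples the actions in Equation 1, and the original expansion serves to control this coupling. The following lemma lets us check progress before normalizing. Throughout, "between" includes the endpoints.

**Lemma 1.** *Suppose $q(a)$ lies between $\pi(a)$ and $\pi^*(a)$ for every $a$, and $q\ne\pi$. Then $\Delta(q/S)>0$, where $S=\sum_aq(a)$.*

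Since $q$ need not sum to one, it suffices to find one multiple of $\pi_{\rm MCPO}$ with this property.

## 5 Monotonic Progress via Unnormalized Updates

### 5.1 The Unnormalized Update

**Definition.** Write the MCPO weight as a function of the log-ratio:

$$x_a=\log\frac{\pi^*(a)}{\pi(a)},\qquad f(x)=\operatorname{clip}(\rho e^x-1,\tau_l,\tau_u),\qquad g_{\rm MCPO}(a)=f(x_a).$$

The unnormalized update is

$$q(a)=\pi(a)\exp\big(\eta\,[f(x_a)-f(0)]\big).\tag{4}$$

**Properties.** The factor $e^{-\eta f(0)}$ is common to all actions, so normalizing $q$ gives $\pi_{\rm MCPO}$. An exponential is its own derivative, so capping the value of $\rho e^x$ at $1+\tau_u$ **also caps its slope**. This prevents $q(a)$ from passing $\pi^*(a)$ when $\eta\le1/(1+\tau_u)$.

### 5.2 Theoretical Analysis

We keep the theorem numbers of the original paper. Proofs are in Appendix A.

**Stationarity.** For completeness, we first record the behavior at the optimum.

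**Theorem 1.** *At $\pi=\pi^*$, the MCPO gradient vanishes and $\pi_{\rm MCPO}=\pi^*$.*

No update can make strict progress from $\pi^*$. The next theorem therefore requires $\pi\ne\pi^*$, which the original statement leaves implicit and its proof uses (its Equation 35).

**Progress Away from the Optimum.** The main result is as follows.

**Theorem 2.** *(1) Let $\pi\neq\pi^*$, and suppose the MCPO weights are neither all equal to $\tau_l$ nor all equal to $\tau_u$. Then $\Delta(\pi_{\rm MCPO})>0$ for every $0<\eta\le1/(1+\tau_u)$.*

*(2) For every $\beta$ and all clipping thresholds, there is a two-action instance satisfying these hypotheses on which $\Delta(\pi_{\rm PPO})<0$ for every $\eta>0$.*

The original theorem asserts that some step size works in (1), and that $\Delta(\pi_{\rm PPO})\le0$ in (2). Theorem 2 implies both assertions.

**The Largest Uniform Step.** Allowing a controlled overshoot gives the best constant. This refinement is not used in the proof of Theorem 2.

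**Proposition 1.** *Theorem 2(1) remains true for $0<\eta\le2/(1+\tau_u)$. For each larger $\eta$, some $\pi,\pi^*,\rho$ satisfy its hypotheses and have $\Delta(\pi_{\rm MCPO})<0$.*

## 6 A WORKED EXAMPLE

**Setup.** Take $(\tau_1,\tau_2)=(0.8,1.2)$ and $(\tau_l,\tau_u)=(-0.28,0.3)$, as in the original paper. Let $\pi_{\rm ref}=\pi_{\rm old}=(\frac12,\frac12)$ and $r=(\beta\log2,-\beta\log2)$, with each action appearing once in the batch. Then $\hat\pi^*=(1,\frac14)$ and $\pi^*=(\frac45,\frac15)$. One PPO step of size $1/(2\beta)$ from $\pi_{\rm ref}$ reaches $\pi=(\frac23,\frac13)$. The odds of the first action are now $2$, and the optimal odds are $4$.

**Results.** A second PPO step with the same rollout policy clips both reward terms and lowers the odds to $2^{1-\eta\beta}$. From the same $\pi$, MCPO has weights $(0.3,-0.25)$ and raises the odds to $2e^{0.55\eta}$, about $3.05$ at $\eta=1/1.3$. PPO thus fails at a policy that it reaches by itself.

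## 7 Conclusion

The monotonicity of tabular MCPO follows from a slope bound on one scalar function and the inequality $\log S\le S-1$. This argument also yields a step size independent of the policy, the rewards and the error in the partition function. PPO lacks the guarantee because clipping can leave only the pull toward the reference policy.

## A Proofs

**Lemma 1** (Progress before normalization).

*Proof.* The function $t\mapsto\pi^*(a)\log t-t$ strictly increases up to $t=\pi^*(a)$ and strictly decreases afterward. Since $q(a)$ lies between $\pi(a)$ and this peak,

$$\pi^*(a)\log\frac{q(a)}{\pi(a)}\ \ge\ q(a)-\pi(a),\qquad\text{strictly if }q(a)\ne\pi(a).\tag{5}$$

Summing over $a$ gives

$$\Delta(q/S)=\sum_a\pi^*(a)\log\frac{q(a)}{\pi(a)}-\log S\ >\ S-1-\log S\ \ge\ 0.\qquad\square$$

**Theorem 1** (Stationarity).

*Proof.* At $\pi=\pi^*$ every weight equals $f(0)$. Hence $q=\pi$, and $\mathbb E_\pi[g_{\rm MCPO}\nabla\log\pi]=f(0)\nabla\sum_a\pi(a)=0$. $\square$

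**Theorem 2** (MCPO progresses, and PPO may not).

*Proof of (1).* The function $f$ is continuous. Its slope is $0$ where clipping is active and $\rho e^x\le1+\tau_u$ where it is not. So $\eta f$ has slope in $[0,1]$, and $\eta[f(x_a)-f(0)]$ lies between $0$ and $x_a$. By Equation 4, $q(a)$ lies between $\pi(a)$ and $\pi(a)e^{x_a}=\pi^*(a)$.

If $q=\pi$, all weights equal $f(0)$, which by hypothesis then lies strictly between the thresholds. Since $f$ takes such a value only once, every $x_a$ is $0$, contradicting $\pi\ne\pi^*$. Thus $q\ne\pi$, and Lemma 1 applies. $\square$

*Proof of (2).* Take

$$\pi_{\rm ref}=\pi_{\rm old}=(p_0,1-p_0),\qquad\pi=(p,1-p),\qquad r=(R,-R).$$

Choose $p_0$ near $0$ and $p$ near $1$, so that $p/p_0>\tau_2$ and $(1-p)/(1-p_0)<\tau_1$. A batch containing each action once gives $\hat\pi^*=(p_0e^{R/\beta},(1-p_0)e^{-R/\beta})$. For large $R>0$ we therefore have $\pi^*(1)>p$ and $g_{\rm MCPO}(1)=\tau_u>g_{\rm MCPO}(2)$, so the hypotheses of (1) hold.

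Since $A(1)>0>A(2)$, PPO clips both reward terms. This leaves $g_{\rm PPO}=-\beta\log(\pi/\pi_{\rm ref})$, which is negative on action 1 and positive on action 2. Hence, for every $\eta>0$,

$$\pi_{\rm PPO}(1)<\pi(1)<\pi^*(1).$$

The function $t\mapsto\pi^*(1)\log t+\pi^*(2)\log(1-t)$ strictly increases on $(0,\pi^*(1)]$, so $\Delta(\pi_{\rm PPO})<0$. $\square$

This completes the proof of the main theorem. Because $f$ is bounded, the proof of (1) also applies unchanged to countably many actions when $\mathbb D_{\rm KL}(\pi^*\|\pi)<\infty$.

## B The Largest Uniform Step

**Proposition 1** (The constant $2/(1+\tau_u)$ is valid and optimal).

*Proof.* Put $U=1+\tau_u$ and let $0<\eta\le2/U$. The function

$$e^{-x}\big(1+f(x)\big)=\min\big\{\max\{\rho,(1+\tau_l)e^{-x}\},\,Ue^{-x}\big\}$$

is nonincreasing. For $x\le y$, it follows that

$$0\le\eta\,[f(y)-f(x)]\le\eta\,\big(1+f(y)\big)(1-e^{x-y})\le2(1-e^{x-y}).\tag{6}$$

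Fix an action, and write $w=e^{x_a}$ and $h=\eta[f(x_a)-f(0)]$.

- If $h>0$, then $x_a>0$ and Equation 6 gives $1-h/2\ge1/w>0$. Comparing power series, $e^h-1<h/(1-h/2)\le wh$.
- If $h<0$, then $x_a<0$ and Equation 6 gives $1+h/2\ge w$. Hence $e^h-1<h(1+h/2)\le wh$.

Multiplying by $\pi(a)$ yields Equation 5, which is trivial when $h=0$. As before $q\ne\pi$, and the summation in Lemma 1 gives $\Delta(\pi_{\rm MCPO})>0$.

Now let $\eta>2/U$, and choose $\rho$ with $\max\{1+\tau_l,2/\eta\}<\rho<U$. Let $\pi^*=(\frac12,\frac12)$, and let $\pi$ have log-odds $z>0$, so that $\mathbb D_{\rm KL}(\pi^*\|\pi)=\log\cosh(z/2)$. For small $z$, both weights $\rho(1+e^{\mp z})/2-1$ lie strictly between the thresholds. The updated log-odds are $z-\eta\rho\sinh z<-z$, so the divergence strictly increases. $\square$

**Comparison with the Original Range.** The original estimates give progress when

$$\rho\eta<\frac{2\operatorname{Var}_\pi(g_{\rm MCPO})}{\max\{(1+\tau_l)^2,U^2\}}.$$

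The factor $\rho$ comes from Equation 33 of that paper and is omitted in its printed bound. Let $Y=\min\{\rho\pi^*/\pi,U\}$. Clipping from below does not increase variance, so $\operatorname{Var}_\pi(g_{\rm MCPO})\le\mathbb E_\pi[Y^2]\le U\rho$. Every step size in this range therefore satisfies $\eta<2/U$ and is covered by Proposition 1.

## C Limitation

Like the original Theorem 2, our results concern one exact tabular update with $\rho$ held fixed. They do not address sampling noise or parameters shared across actions or states.
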